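# LOWER BOUNDS AND IMPROVED ALGORITHMS FOR SERIAL ECONOMIC LOT SIZE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zangwill's dynamic program of 1969 solves the uncapacitated lot size problem for $L$ facilities in series and $n$ periods in $O(Ln^4)$ time. We show that, as $L$ grows, the exponent 4 is exact for linear programming formulations and for $(\min,+)$ recurrences, but not for algorithms in general. For every fixed $L\ge 6$, there are 0–1 demands for which every exact formulation of the problem with setup costs, and every $(\min,+)$ recurrence that solves it, has size $\Omega(n^{4-32/L})$. The same construction reduces minimum-weight clique problems to lot sizing. On the other hand, using recent subcubic algorithms for the $(\min,+)$ product, we solve the problem with nonnegative concave costs in $O(Ln^{4-\delta})$ expected time, for a small constant $\delta>0$. The method extends to uncapacitated planar networks with all supplies and demands on one face. Finally, if concave costs are accessible only by evaluation, the single-facility problem requires $\Omega(n^2)$ evaluations, and its periodic version with backlogging requires $\Omega(n^3)$. This answers two questions of Aggarwal and Park in that model.

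---

This paper studies how far the classical dynamic programs for economic lot sizing can be improved. For a single facility with setup costs and linear unit costs, the quadratic algorithm of Wagner and Whitin (1958) stood for three decades. It was then reduced to $O(n\lg n)$ time by Federgruen and Tzur (1991), by Wagelmans, van Hoesel and Kolen (1992), and by Aggarwal and Park (1993). Aggarwal and Park traced the improvement to Monge arrays and used these arrays to speed up several other concave cost models. They asked whether the models that resisted their method could also be solved faster.

Most products pass through several facilities before they reach the customer. The basic model for such a system is the serial model of Zangwill (1969), whose dynamic program takes $O(Ln^4)$ time. With setup costs and linear unit costs, an instance consists of only $O(Ln)$ numbers, and each facility by itself can be scheduled in nearly linear time. One might therefore expect a large improvement here as well. As far as we know, the exponent 4 has never been lowered for general $L$.

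Our main result explains this. We prove, without any complexity assumption, that neither a better linear programming formulation nor a better $(\min,+)$ recurrence can lower the exponent for all $L$. The proof rests on the term that produces Monge arrays in the single-facility problem, namely the product of a unit price and an order quantity. We use this term to test decisions made at distant times for equality. With enough facilities, such tests make a schedule choose four almost arbitrary indices and account for all their pairwise interactions.

We also show that the exponent can be lowered by other means, and we settle two of the questions of Aggarwal and Park for costs that are accessed by evaluation.

Section 1 defines the models and lists our results, and Section 2 collects the tools that we use. Section 3 gives the faster algorithm. Section 4 proves the lower bounds for the serial problem, and Section 5 proves those for the single-facility problems. Section 6 discusses related work and open problems.

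## 1. DEFINITIONS AND RESULTS

### 1.1. The Serial Model

There are $L$ facilities, called *echelons*, and $n$ periods. Echelon 1 orders from an unlimited supply, echelon $\ell+1$ orders from echelon $\ell$, and echelon $L$ must meet a demand $d_t\ge0$ in period $t$. Let $x_{\ell,t}$ be the order of echelon $\ell$ in period $t$, and let $y_{\ell,t}$ be its inventory at the start of that period. Writing $x_{L+1,t}=d_t$, the problem is to

$$\text{minimize}\quad \sum_{\ell=1}^{L}\sum_{t=1}^{n}\{c_{\ell,t}(x_{\ell,t})+h_{\ell,t}(y_{\ell,t})\}$$

subject to

$$y_{\ell,t}+x_{\ell,t}=y_{\ell,t+1}+x_{\ell+1,t},\qquad y_{\ell,1}=y_{\ell,n+1}=0,\qquad x,y\ge0. \tag{1}$$

Throughout the paper, cost functions are concave and nonnegative on $[0,\infty)$ and vanish at 0. In particular, they are subadditive. An arithmetic operation or an evaluation of a cost function takes unit time. We write $D$ for the total demand.

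Following Aggarwal and Park, we call the costs *nearly linear* if the $h_{\ell,t}(\cdot)$ are linear and $c_{\ell,t}(x)=c^0_{\ell,t}+c^1_{\ell,t}x$ for $x>0$. By (1), $y$ is an affine function of $x$, and $\sum_t x_{\ell,t}=D$ for each $\ell$. Linear inventory costs can therefore be absorbed into nonnegative unit costs. The problem is then to minimize $c^0\cdot z+c^1\cdot x$ over the polytope

$$P(L,d)=\operatorname{conv}\{(x,z):\ x\text{ satisfies (1)},\ z\in\{0,1\}^{Ln},\ x\le Dz\}.$$

If the demands are integers, then so are the coordinates of the vertices, because fixing $z$ leaves a network flow problem.

A *formulation* of a polytope is a system of linear equations and inequalities, in any number of variables, whose solution set maps linearly onto the polytope. Its *size* is the number of inequalities. The least possible size is the *extension complexity*, written $\operatorname{xc}(\cdot)$.

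A $(\min,+)$ *recurrence* is a fixed sequence of steps, which may depend on $L$ and $d$. Each step computes a linear form in $(c^0,c^1)$, the minimum of two earlier values, or the sum of two earlier values. The recurrence *solves* the problem if its last value is the optimal cost for all positive $(c^0,c^1)$.

The following results are known.

1. Zangwill (1969) gave a dynamic program for concave costs. It takes $O(Ln^4)$ time, and $O(n^3)$ time when $L=2$ (see van Hoesel et al. 2005). For nearly linear costs, it yields a recurrence and a formulation of size $O(Ln^4)$ (see subsection 2.3).

2. Love (1972) obtained $O(Ln^3)$ time under monotonicity assumptions on the costs that make nested schedules optimal.

3. Melo and Wolsey (2010) treated two echelons with nearly linear costs. They gave an $O(n^2\lg n)$-time algorithm and a formulation of size $O(n^3)$.

4. Erickson, Monma and Veinott (1987) considered any uncapacitated planar network with $N$ nodes whose $k$ supply and demand nodes lie on one face. Their send-and-split method takes $O(Nk^3+Nk^2\lg N)$ time. The corresponding Steiner tree problem is a special case (see also Bern 1990).

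### 1.2. Two Single-Facility Models

The *basic* problem is the case $L=1$. In the *periodic* problem of Erickson, Monma and Veinott, the $n$ periods lie on a cycle. A source has a production arc to each period. Each period has an inventory arc to its successor and a backlogging arc to its predecessor. We seek a minimum cost flow that meets the demands.

For concave costs, these two problems can be solved in $O(n^2)$ and $O(n^3)$ time, respectively. The second and third open problems of Aggarwal and Park ask whether these bounds can be improved. For the basic problem, they single out the case of concave inventory costs and nearly linear production costs with a constant unit cost, because its array is Monge.

Table I lists our results. The constant $\mu<3$ is defined in subsection 2.2.

**Table I.** Summary of Results

| Problem | Previous results | Results of this paper |
|---|---|---|
| Serial, nearly linear costs, fixed $L\ge6$ | Formulation and recurrence of size $O(n^4)$ | Size $\Omega(n^{4-32/L})$ is necessary (Theorem 3) |
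| Serial, nearly linear costs, $L=2$ | Formulation of size $O(n^3)$ | Size $\Omega(n^{2-\varepsilon})$ is necessary (Theorem 3) |
| Serial, concave costs | $O(Ln^4)$ time | $O(Ln^{1+\mu})$ expected time (Theorem 2) |
| Planar, one face, concave costs | $O(Nk^3+Nk^2\lg N)$ time | $O(Nk^\mu+Nk^2\lg N)$ expected time (Theorem 1) |
| Basic, concave inventory costs | $O(n^2)$ time | $\Omega(n^2)$ evaluations (Theorem 5) |
| Periodic, concave production costs | $O(n^3)$ time | $\Omega(n^3)$ evaluations (Theorem 6) |

## 2. MAIN TECHNIQUES USED

### 2.1. Flows in a Disk

A *disk network* is a connected uncapacitated network that is drawn without crossings in a disk. It has $N$ nodes and at most one arc from any node to any other. Its *terminals* $\tau_0,\dots,\tau_k$ lie in this order on the boundary of the disk. They have demands of either sign that sum to zero, and all other nodes have demand zero.

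We assume that a feasible flow exists. Then some optimal flow is *arborescent*, meaning that its support is a forest (Zangwill 1968; Erickson, Monma and Veinott 1987).

For $0\le i<j\le k$, let $r_{ij}$ be the total demand of $\tau_{i+1},\dots,\tau_j$. Define the length of a step from a node $p$ to a neighbor $q$ to be $c_{pq}(r_{ij})$ if $r_{ij}>0$, and $c_{qp}(-r_{ij})$ if $r_{ij}<0$. In both cases it is $+\infty$ if the arc is absent. If $r_{ij}=0$, the length is 0. Let $\operatorname{dist}_{ij}$ denote the resulting shortest path distance.

Set $S_p[j-1,j]=0$ if $p=\tau_j$, and $S_p[j-1,j]=+\infty$ otherwise. Then define

$$S_p[i,j]=\min_{i<m<j}\{F_p[i,m]+F_p[m,j]\}\qquad(j>i+1), \tag{2}$$

$$F_p[i,j]=\min_q\{\operatorname{dist}_{ij}(p,q)+S_q[i,j]\}. \tag{3}$$

These are the send-and-split equations. We include a proof of their correctness for completeness.

**Lemma 1.** (Erickson, Monma and Veinott 1987) *The optimal cost is $F_{\tau_0}[0,k]$.*

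**Proof.** By induction and subadditivity, a finite $F_p[i,j]$ is at least the cost of some flow in which $p$ supplies the demands of $\tau_{i+1},\dots,\tau_j$. Hence $F_{\tau_0}[0,k]$ is at least the optimal cost.

Conversely, extend the support of an optimal arborescent flow to a spanning tree rooted at $\tau_0$. For $p\ne\tau_0$, the subtree of $p$ and the rest of the tree are disjoint and connected, so their terminals cannot alternate around the boundary. The terminals in the subtree, if there are any, thus form an interval $\tau_{i+1},\dots,\tau_j$, and the net flow into the subtree is $r_{ij}$.

The intervals of the children of a node, together with the node itself if it is one of $\tau_1,\dots,\tau_k$, partition the interval of that node. Apply (3) along each child edge, and merge the intervals from left to right by (2). By induction, $F_p[i,j]$ is at most the cost of the flow within the subtree of $p$. At the root, this is the required inequality. ∎

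### 2.2. Multiplying Arrays

The $(\min,+)$ product $X\otimes Y$ has entries $\min_m\{X[i,m]+Y[m,j]\}$. Alman and Vassilevska Williams (2026) recently gave the first truly subcubic algorithm for all-pairs shortest paths, and hence for this product. We use the result in the following form, for real entries (see Theorem D.2 of arXiv:2612.27091).

> There is a constant $\mu<3$ such that the $(\min,+)$ product of two real $s\times s$ arrays can be computed by an always-correct randomized algorithm in $O(s^\mu)$ expected time.

We may assume that $\mu>2$. Infinite entries can be replaced by sufficiently large numbers. None of our lower bounds uses this result.

### 2.3. Formulations and Recurrences

Extension complexity does not increase when we pass to a face or to a linear image. The next lemma relates it to dynamic programming.

**Lemma 2.** (cf. Martin, Rardin and Campbell 1990) *For every $(\min,+)$ recurrence with $g$ steps, there is a polytope $P'$ with $\operatorname{xc}(P')\le2g$ such that the last value of the recurrence is always the minimum of $c^0\cdot z+c^1\cdot x$ over $P'$.*

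**Proof.** Introduce a variable for each step. Bound it above by the step's linear form, by each of its two arguments, or by their sum, according to the type of step. The maximum of the last variable is the value of the recurrence. The dual program has at most $2g$ nonnegative variables, and its equations do not involve the costs. Its objective is the inner product of the cost vector with a fixed linear image of these variables. Let $P'$ be the image of the dual feasible set. It is bounded because the value is finite for every cost vector. ∎

The serial problem is an acyclic disk network. It consists of an $L\times n$ grid with a source $\tau_0$ above the first row, and its other terminals are the nodes of the last row that have positive demand. Equation (3) can therefore be evaluated one arc at a time, which gives a recurrence with $O(Ln^4)$ steps.

For this recurrence, $P'$ and $P(L,d)$ have the same minimum for every nonnegative cost vector. They thus have the same sum with the nonnegative orthant. Intersecting this sum with $z\le1$ and $\sum_tx_{\ell,t}=D$ gives back $P(L,d)$, because raising a coordinate of $z$ toward 1 does not leave $P(L,d)$. Hence

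$$\operatorname{xc}(P(L,d))=O(Ln^4). \tag{4}$$

For the lower bound, we need a polytope whose extension complexity is close to its number of vertices. Let $\alpha_1,\dots,\alpha_m$ be variables ranging over $[v]=\{0,\dots,v-1\}$, where $v\ge2$. Associate with each assignment the 0–1 vector that records, for all $i\le j$ and all $a,a'\in[v]$, whether $\alpha_i=a$ and $\alpha_j=a'$. Let $Q(m,v)$ be the convex hull of these $v^m$ vectors.

We use a theorem of Yannakakis (1991; see also Fiorini et al. 2015). Form the array of slacks of any valid inequalities of a polytope $Q$ at any points of $Q$. Then the positive entries can be covered by $\operatorname{xc}(Q)+1$ subarrays, not necessarily contiguous, that contain no zero. The proof below adapts to large alphabets an induction of Kaibel and Weltge (2015).

**Lemma 3.** $\displaystyle \operatorname{xc}(Q(m,v))\ge\left(\frac{v}{2+2\lg v}\right)^m-1.$

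**Proof.** For a sequence $S=(S_1,\dots,S_m)$ of subsets of $[v]$, let $\operatorname{hit}(\alpha,S)$ be the number of $i$ with $\alpha_i\in S_i$. The inequality $(1-\operatorname{hit}(\alpha,S))^2\ge0$ is linear in the coordinates of $Q(m,v)$. Its slack is 1 for the $(v2^{v-1})^m$ pairs $(\alpha,S)$ with no hit, and 0 for pairs with exactly one hit.

Call a set of pairs with no hit *admissible* if $\operatorname{hit}(\alpha,S')\ne1$ for all members $(\alpha,S)$ and $(\alpha',S')$. The pairs with no hit in a subarray without zeros form an admissible set. Let $f(m)$ be the largest size of an admissible set, so that $f(0)=1$. It suffices to prove that

$$f(m)\le 2^v(1+\lg v)\,f(m-1).$$

Fix an admissible set, and group its members by their first $m-1$ coordinates $\pi$. Let $X_\pi$ and $Y_\pi$ be the sets of values of $\alpha_m$ and of $S_m$ that occur in group $\pi$. No element of $X_\pi$ belongs to a set in $Y_\pi$, since otherwise two members of the group would combine to give exactly one hit. Thus $|Y_\pi|\le2^{v-|X_\pi|}$. Considering separately the cases $|X_\pi|\le\lg v$ and $|X_\pi|>\lg v$, we find that the size of the group is at most

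$$|X_\pi||Y_\pi|\le(\lg v)|Y_\pi|+(2^v/v)|X_\pi|.$$

For fixed $a$, the set $\{\pi:a\in X_\pi\}$ is admissible in $m-1$ coordinates, because combining two members with the same $\alpha_m$ creates no hit in the last coordinate. The same holds for a fixed value of $S_m$. Therefore $\sum_\pi|X_\pi|\le vf(m-1)$ and $\sum_\pi|Y_\pi|\le2^vf(m-1)$. Summing over the groups proves the claim. ∎

## 3. THE SERIAL PROBLEM WITH CONCAVE COSTS

For each node $p$, equation (2) is a $(\min,+)$ product, but its factors depend on its own output through (3). We schedule the computation as in the parsing algorithm of Valiant (1975), in the form given by Okhotin (2014).

Pad the indices $0,\dots,k$ to a power of two, giving all new entries the value $+\infty$. Keep a tentative value for each $S_p[i,j]$, which is initially $+\infty$ except in the base cases.

Let $I$ and $J$ be intervals of $s$ indices each, with $I$ to the left of $J$. The procedure $\operatorname{Fill}(I,J)$ computes all the $F_p$ on $I\times J$. It assumes that

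- all the $F_p$ are known for pairs within $I$ and for pairs within $J$; and
- the tentative values on $I\times J$ account for all terms of (2) with $\max I<m<\min J$.

If $s=1$, the tentative values are final, and one run of Dijkstra's algorithm evaluates (3) for all $p$. Otherwise, split $I$ into halves $I_1,I_2$ and $J$ into halves $J_1,J_2$, from left to right. Perform the following steps, where an update takes an entrywise minimum and is made for every $p$.

1. Call $\operatorname{Fill}(I_2,J_1)$.
2. Update $S_p[I_1,J_1]$ with $F_p[I_1,I_2]\otimes F_p[I_2,J_1]$, and call $\operatorname{Fill}(I_1,J_1)$.
3. Update $S_p[I_2,J_2]$ with $F_p[I_2,J_1]\otimes F_p[J_1,J_2]$, and call $\operatorname{Fill}(I_2,J_2)$.
4. Update $S_p[I_1,J_2]$ with $F_p[I_1,I_2]\otimes F_p[I_2,J_2]$ and with $F_p[I_1,J_1]\otimes F_p[J_1,J_2]$, and call $\operatorname{Fill}(I_1,J_2)$.

In the four calls, the indices that newly lie between the two arguments form the sets $\emptyset$, $I_2$, $J_1$ and $I_2\cup J_1$, respectively. The updates supply exactly these terms, using only values that are already known. Each call therefore meets its assumptions. To compute all entries within an interval, we recursively treat its two halves and then apply Fill to them.

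There are $O(k^2/s^2)$ calls of size $s$. Their products take $O(Nk^2s^{\mu-2})$ expected time, and the sum over all powers of two $s$ is $O(Nk^\mu)$. The network has $O(N)$ arcs, so each of the $O(k^2)$ shortest path computations takes $O(N\lg N)$ time. An optimal flow is recovered by tracing back through $O(k)$ uses of (2) and (3). We have proved the following theorem.

**Theorem 1.** *Given a disk network with $N$ nodes, $k+1$ terminals and nonnegative concave costs, we can find an optimal flow in $O(Nk^\mu+Nk^2\lg N)$ expected time.*

With fixed-charge costs and unit demands at $\tau_1,\dots,\tau_k$, this bound applies to Steiner trees in planar graphs whose terminals lie on one face.

For the serial problem, $N=Ln+1$ and $k\le n$. All the $r_{ij}$ are positive and the network is acyclic, so each shortest path computation takes only $O(N)$ time.

**Theorem 2.** *Given an instance of the serial problem with nonnegative concave costs, we can find an optimal schedule in $O(Ln^{1+\mu})$ expected time, where $\mu<3$.*

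## 4. THE SERIAL PROBLEM WITH NEARLY LINEAR COSTS

In this section, we show that $Q(m,v)$ is a linear image of a face of a serial lot size polytope with only about $v^{m/4}$ periods. Subsection 4.1 distributes the $m$ variables among small sets. Subsection 4.2 turns such a distribution into a lot size problem, and subsection 4.3 derives the lower bounds.

### 4.1. Layouts

A *layout* of the variables $\alpha_1,\dots,\alpha_m$ on $L\ge2$ echelons consists of the following.

a. There are sets of variables $V_0,\dots,V_{R+1}$, called *registers*, with $V_0=V_{R+1}=\emptyset$. There is one further set $\Theta$, called the *hub*, which may be empty.

b. There are sets of indices
$$\{0,R+1\}\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_L=\{0,\dots,R+1\}.$$
Consecutive elements $s<s'$ of $\Gamma_\ell$ define a *slot* $(\ell,s,s')$. The slot $(L,s,s+1)$ is *leaf* $s$, and all slots with $\ell<L$ are *inner*. If $\Theta\ne\emptyset$, some inner slots of the form $(\ell,1,s')$, lying on consecutive echelons, are designated as *hub slots*.

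c. There are *links* $(s,s')$ with $s<s'$. Each has a nonempty *key* contained in $V_s\cap V_{s'}$. No index is both a left end and a right end, and links that share an end have the same key.

d. Each link is of one of two kinds. An *ordinary* link $(s,s')$ has an inner slot $(\ell,s,s')$ reserved for it, which is not a hub slot. A *hub* link $(s,s')$ has its key in $\Theta$, and there are hub slots ending at $s$ and at $s'$.

The *width* of the layout is the maximum of $|\Theta|$ and the numbers $|V_s\cup V_{s+1}|$.

For each variable, form a graph on the registers that contain it, together with the hub if the hub contains it. Join consecutive registers. For each link whose key contains the variable, join the two ends, and also join them to the hub if it is a hub link. The layout is *complete* if all these graphs are connected and every two variables lie together in some register or in the hub.

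**Lemma 4.**

a. *For $b\ge1$ and $L\ge4b+2$, there is a complete layout of $4b$ variables on $L$ echelons with width $b+2$.*

b. *For $b\ge2$, there is a complete layout of $2b-1$ variables on two echelons with width $b+1$.*

**Proof.** For part a, divide the variables into $\Theta=\{\theta_1,\dots,\theta_b\}$ and three groups $A_q=\{a_{q,1},\dots,a_{q,b}\}$, where $q$ is taken modulo 3. Write $A+a$ for $A\cup\{a\}$. Let $\mathcal W_q$ be the sequence of registers

$$A_q+\theta_1,\ \dots,\ A_q+\theta_b,\quad A_q+a_{q+1,1},\ \dots,\ A_q+a_{q+1,b},\quad\emptyset,\quad\underbrace{A_{q+1},\ \dots,\ A_{q+1}}_{b\text{ copies}}.$$

The registers $V_1,\dots,V_R$ are $A_1,\mathcal W_1,\mathcal W_2,\mathcal W_3,A_1$, so the width is $b+2$. There are three families of links.

- The *outer* link is the ordinary link $(1,R)$, with key $A_1$.
- *Rung* $i$ of $\mathcal W_q$ is an ordinary link with key $\{a_{q+1,i}\}$. It joins $A_q+a_{q+1,i}$ to the $i$th register from the end of $\mathcal W_q$. The rungs of $\mathcal W_q$ are nested, with rung 1 outermost.
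- Two hub links with key $\{\theta_i\}$ join $A_1+\theta_i$ to $A_2+\theta_i$ and to $A_3+\theta_i$.

Let $\Gamma_1=\{0,1,R,R+1\}$, which provides the slot of the outer link. On the next $3b$ echelons, add the $3b$ ends of hub links one at a time, from right to left. On each of these echelons, the slot that starts at 1 ends at the index just added. These are the hub slots.

On echelon $3b+1+i$, for $1\le i\le b$, add the ends of the three rungs numbered $i$. No index between the ends of such a rung has yet been added, so the rung obtains its slot. On the remaining echelons, use all indices.

The group $A_{q+1}$ fills a run of consecutive registers that begins in $\mathcal W_q$ and ends in $\mathcal W_{q+1}$. For $A_1$, the run is cut into two pieces, which the outer link joins. The only other occurrence of $a_{q+1,i}$ is joined to this run by a rung. Each occurrence of $\theta_i$ is joined to the hub. Thus all the graphs are connected.

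Two variables of $\Theta$ meet in the hub. Every other pair meets in some $A_q+\theta_i$ or $A_q+a_{q+1,i}$. The layout is therefore complete.

For part b, let $R=2b$ and $V_s=\{\alpha_s,\dots,\alpha_{s+b-1}\}$ for $1\le s\le R$, with subscripts modulo $2b-1$. Then $V_R=V_1$. Take $\Theta=\emptyset$, $\Gamma_1=\{0,1,R,R+1\}$, and one ordinary link $(1,R)$ with key $V_1$. Each variable occupies a cyclic run of registers, and any two variables are at cyclic distance at most $b-1$. ∎

### 4.2. From Layouts to Schedules

We now build an instance in which each slot places exactly one order, and the period of that order specifies the values of some variables. The size of the order depends on the choices made at both ends of the slot. By charging a suitable unit cost and completing a square, we force these choices to agree.

Call a cost vector *small* if its entries are integers of absolute value $v^{O(1)}$. In this subsection, hidden constants may depend on the layout.

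**Lemma 5.** *Fix a complete layout of $m$ variables on $L$ echelons with width $w$. For every $v\ge2$, there are 0–1 demands $d$ on $n=\Theta(v^w)$ periods and a face $\Phi$ of $P(L,d)$ such that*

a. *$Q(m,v)$ is a linear image of $\Phi$;*

b. *$\Phi$ is the set of minimizers of a positive cost vector; and*

c. *minimizing a small cost vector over $Q(m,v)$ reduces, in $O(v^w)$ time, to minimizing a small positive cost vector over $P(L,d)$.*

**Proof.** We first describe the instance and then define $\Phi$ in five steps.

*Codes.* Consider an assignment to $V_s$. Read the values of the key at $s$, in a fixed order, as a base-$v$ number $\kappa_s$. If no link ends at $s$, the key is empty and $\kappa_s=0$. Read the other values as a number $\rho_s$ with $0\le\rho_s<U_s$, where $U_s$ is the number of assignments to these other variables. The *code* of the assignment is

$$C_s=2U_s\kappa_s+\rho_s,$$

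and it determines the assignment.

Let $B=2v^w+1$. The *offset* of the assignment is $\xi_s=B-2-C_s$ if $s$ is the left end of a link, and $\xi_s=C_s$ otherwise. Thus $0\le\xi_s\le B-2$ and $\xi_0=\xi_{R+1}=0$.

*Candidates.* Each slot has a list of candidates.

- Leaf $s$ has one for each assignment to $V_s\cup V_{s+1}$. Its offset is that of its restriction to $V_s$.
- The slot of an ordinary link has one for each assignment to the key.
- A hub slot has one for each assignment to $\Theta$.
- Every other slot has a single candidate.

*Periods.* The horizon consists of blocks $0,\dots,R$. Each candidate of a slot $(\ell,s,s')$ is given a period of zero demand in block $s$, and it stands for an order by echelon $\ell$ in that period. We say that it is *open* if its $z$ variable equals 1.

Block $s$ begins with the periods for the inner slots that start at $s$, in order of increasing echelon. Distinct candidates receive distinct periods, except that the hub slots share one run of periods, with one period for each assignment to $\Theta$.

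The rest of block $s$ consists of $B$ periods of unit demand, interspersed with the periods for leaf $s$. A candidate with offset $\xi$ comes after exactly $\xi$ of these $B$ periods. In total, $n=\Theta(v^w)$.

We define affine functions $f_1,\dots,f_5$ of $(x,z)$ with integer coefficients. Let $\Phi_0=P(L,d)$. Each $f_i$ will be nonnegative at the integer points of $\Phi_{i-1}$, and hence on all of $\Phi_{i-1}$. Its zero set in $\Phi_{i-1}$ is then a face $\Phi_i$. The statements in the five steps refer to integer points.

*Step 1.* Let $f_1$ be the sum of all $z_{\ell,t}$ that do not belong to candidates, plus the inventories of the echelons $\ell<L$ at the start of the blocks $s\in\Gamma_\ell$. On $\Phi_1$, orders occur only at candidates, and no echelon $\ell<L$ carries stock from one of its slots to the next.

*Step 2.* Let $Y_s$ be the inventory of echelon $L$ at the start of block $s$. On $\Phi_1$,

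$$Y_s+\sum_t\,(B-1-\xi(t))\,z_{L,t}\ \ge\ B-1, \tag{5}$$

where $t$ ranges over the candidates of leaf $s$ and $\xi(t)$ is the offset of $t$. Indeed, if no candidate is open, then $Y_s\ge B$. If $t$ is the first open candidate, then $Y_s\ge\xi(t)$. All coefficients in (5) are positive, so equality holds exactly when one candidate is open and $Y_s$ equals its offset.

Let $f_2$ be the sum of the slacks in (5). From now on, $\xi_s$, $C_s$, $\kappa_s$ and $\rho_s$ refer to the open candidate of leaf $s$.

*Step 3.* On $\Phi_2$, leaf $s$ orders $B+\xi_{s+1}-\xi_s$ units. By Step 1, an inner slot orders the sum of what its children order, where its *children* are the slots of the next echelon within its range. The slot $(\ell,s,s')$ therefore orders a total of

$$(s'-s)B+\xi_{s'}-\xi_s>0. \tag{6}$$

In particular, it has an open candidate. Let $f_3$ be the sum, over the inner slots, of the number of open candidates minus one. On $\Phi_3$, every slot has exactly one open candidate and orders the quantity (6) there.

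*Step 4.* On $\Phi_3$, a slot must order no later than its children. The periods chosen by the hub slots are thus nondecreasing from each echelon to the next. Let $f_4$ be the period chosen by the last hub slot minus the period chosen by the first, which is a linear function of $z$. If there are no hub slots, let $f_4=0$. On $\Phi_4$, all hub slots choose the same assignment to $\Theta$.

Conversely, choose one candidate in each slot, with the hub slots in agreement, and order the quantities (6). By the arrangement of the periods, each inner slot orders no later than its children. Each leaf orders just when the stock of echelon $L$ is exhausted. The choice thus gives a point of $\Phi_4$. Hence the integer points of $\Phi_4$ correspond exactly to these choices.

*Step 5.* Let $g$ be any integer function of the candidate chosen in a slot $(\ell,s,s')$. Summing over the candidates $t$ of that slot, we obtain from (6) that

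$$g=\sum_tg(t)z_{\ell,t},\qquad g\cdot(\xi_{s'}-\xi_s)=\sum_tg(t)\bigl(x_{\ell,t}-(s'-s)Bz_{\ell,t}\bigr). \tag{7}$$

Both quantities are therefore linear in $(x,z)$ on the integer points of $\Phi_4$. We use them to build two kinds of penalties.

First, for $0\le s<R$, let $g$ be the code of the assignment that leaf $s$ gives to $V_{s+1}$. The penalty

$$(C_{s+1}-g)^2 \tag{8}$$

vanishes exactly when leaves $s$ and $s+1$ agree on $V_{s+1}$. Each of $C_{s+1}^2$ and $g^2$ depends on one candidate. Since $C_{s+1}$ is either $\xi_{s+1}$ or $B-2-\xi_{s+1}$, the cross term is a combination of $g$ and

$$g\xi_{s+1}=g\cdot(\xi_{s+1}-\xi_s)+g\xi_s.$$

Here $g\xi_s$ depends only on the candidate of leaf $s$. By (7), the penalty (8) is linear.

Second, for a link $(s,s')$, let $g$ be the value of the key chosen by the link's slot, or by the hub slots if it is a hub link. For each end $e\in\{s,s'\}$, put

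$$\pi_e=U_e(\kappa_e-g)^2+(\kappa_e-g)\rho_e=\bigl[U_e\kappa_e^2+\kappa_e\rho_e\bigr]+U_eg^2-gC_e. \tag{9}$$

Because $0\le\rho_e<U_e$, we have $\pi_e=0$ if $\kappa_e=g$, and $\pi_e\ge1$ otherwise.

On the right side of (9), the bracketed term depends only on leaf $e$, and $U_eg^2$ depends on one slot. The last terms for the two ends add up to

$$-g\cdot(C_s+C_{s'})=-(B-2)g-g\cdot(\xi_{s'}-\xi_s).$$

For an ordinary link, this is linear by (7). For a hub link, write

$$g\cdot(\xi_{s'}-\xi_s)=g\cdot(\xi_{s'}-\xi_1)-g\cdot(\xi_s-\xi_1)$$

and apply (7) to the hub slots that end at $s'$ and at $s$, which agree on $g$. Thus $\pi_s+\pi_{s'}$ is linear in both cases.

Let $f_5$ be the sum of all the penalties (8) and (9), and let $\Phi=\Phi_5$.

*Conclusion.* At an integer point of $\Phi$, the copies of each variable agree along every edge of its graph. These graphs are connected, so all the chosen candidates are restrictions of a single assignment. Conversely, every assignment gives such a point.

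Any two variables are assigned together by the candidates of some leaf or hub slot. Each coordinate of $Q(m,v)$ is therefore a sum of $z$ variables, which proves part a.

For parts b and c, let $f_6$ be a small linear objective on $Q(m,v)$, expressed in terms of $z$. Choose an integer $M=v^{O(1)}$ such that all coefficients of $f_1,\dots,f_6$, and all their values on $P(L,d)$, have absolute value at most $M/4$. Consider

$$f=M^5f_1+M^4f_2+M^3f_3+M^2f_4+Mf_5+f_6.$$

On $\Phi$, we have $f=f_6\le M/4$. At any other integer point of $P(L,d)$, the first nonzero value among $f_1,\dots,f_5$ is at least 1, and so $f\ge M/2$. The minimizers of $f$ over $P(L,d)$ are thus the minimizers of $f_6$ over $\Phi$.

Each $z$ variable first appears in $f_1$, $f_2$ or $f_3$, and it does so with a positive coefficient. Its coefficient in $f$ is therefore positive. The sum of all the $x$ variables is constant, so we can make their coefficients positive by adding the same number to each.

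The functions $f_i$ consist of a constant number of sums with $O(n)$ terms each, so they can be written down in $O(v^w)$ time. This proves part c, and taking $f_6=0$ proves part b. ∎

### 4.3. Lower Bounds

By Lemmas 3 and 5,

$$\operatorname{xc}(P(L,d))\ \ge\ \operatorname{xc}(\Phi)\ \ge\ \operatorname{xc}(Q(m,v))\ =\ \Omega\bigl(n^{m/w}/\lg^mn\bigr). \tag{10}$$

Every sufficiently large $n$ can be reached by taking $v$ as large as possible and appending periods that have no demand and no candidate.

The same bound holds for recurrences. Suppose that a recurrence solves the problem, and let $P'$ be its polytope from Lemma 2. The minima over $P'$ and over $P(L,d)$ are concave functions of the cost vector, and they agree on the open positive orthant. They consequently have the same supergradients there, and these supergradients are precisely the minimizers. By Lemma 5b, $\Phi$ is a face of $P'$. The recurrence thus has at least $\operatorname{xc}(\Phi)/2$ steps.

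For $L\ge6$, use Lemma 4a with $b=\lfloor(L-2)/4\rfloor$. Then

$$\frac mw=\frac{4b}{b+2}\ \ge\ 4-\frac{32}{L+3}\ >\ 4-\frac{32}{L},$$

and the strict inequality absorbs the logarithmic factor in (10). For $L=2$, Lemma 4b gives the ratio $(2b-1)/(b+1)$, which tends to 2. This proves our main theorem.

**Theorem 3.** *Fix $L\ge6$. For every sufficiently large $n$, there are demands $d\in\{0,1\}^n$ such that*

a. *every formulation of $P(L,d)$ has $\Omega(n^{4-32/L})$ inequalities; and*

b. *every $(\min,+)$ recurrence that solves the problem with these demands has $\Omega(n^{4-32/L})$ steps.*

*For $L=2$, both statements hold with the bound $\Omega(n^{2-\varepsilon})$, for every fixed $\varepsilon>0$.*

Together with (4), this shows that the best exponent for formulations tends to 4 as $L$ grows, and the same is true for recurrences. Moreover, for fixed $L>32/(3-\mu)$, Theorem 2 solves these instances in polynomially less time than is needed to write down any formulation.

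Lemma 5 also bears on arbitrary algorithms, including adaptive ones such as array searching. Finding a minimum-weight $m$-clique in a graph with $v$ vertices is a linear optimization problem over $Q(m,v)$. We charge each pair $(\alpha_i,\alpha_j)$ with $i<j$ its edge weight, or a large penalty if it is not an edge. Lemmas 4 and 5c then give the following theorem.

**Theorem 4.** *Fix $L$ and $\beta\ge1$. Suppose that the serial problem can be solved in $O(n^\beta)$ time whenever the demands are 0 or 1, the inventory costs are zero, and the setup and unit costs are polynomially bounded positive integers. Then, in a graph with $v$ vertices and polynomially bounded integer edge weights,*

a. *if $L\ge4b+2$, we can find a minimum-weight $4b$-clique in $O(v^{\beta(b+2)})$ time; and*

b. *if $L=2$, we can find a minimum-weight $(2b-1)$-clique in $O(v^{\beta(b+1)})$ time, for every fixed $b\ge2$.*

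An exponent $\beta<4$ for all fixed $L$, or $\beta<2$ for two echelons, thus beats exhaustive search for large cliques by a polynomial factor. We know of no way to do that without algebraic matrix multiplication.

Furthermore, an exponent $\beta<8/3$ for all fixed $L$ would improve, for large $m$, on the $v^{\omega m/3+O(1)}$ bound of Nešetřil and Poljak (1985) for unweighted cliques. This is so even if the matrix multiplication exponent $\omega$ equals 2.

## 5. TWO SINGLE-FACILITY PROBLEMS

In this section, an algorithm may learn about an arbitrary concave cost function only by evaluating it at points of its choice. Demands and nearly linear costs are given explicitly, and we count only evaluations.

Let $D$ be an integer, and put $A=2D+2$. Define $\phi(x)=x(A-x)$ at the integers $0,\dots,D+1$. Make $\phi$ linear between them and constant beyond $D+1$. Then $\phi$ is concave and nondecreasing, and its slope drops by 2 at each of $1,\dots,D$.

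Consider a cost function of an instance that equals $\phi$, together with an integer $x$ in the range $1\le x\le D$. Call this pair *critical* if some optimal schedule uses that function at the argument $x$.

**Lemma 6.** *Suppose that a basic or periodic instance has $K$ critical pairs. If a randomized algorithm finds an optimal schedule with probability at least $1/2$ whenever the copies of $\phi$ are replaced by nondecreasing concave functions, then it makes at least $K/4-3n$ evaluations in the worst case.*

**Proof.** Choose a critical pair uniformly at random. Lower the value of that function at that integer $x$ by $1/2$, and interpolate as before. The function remains concave and nondecreasing, it changes only on $(x-1,x+1)$, and the optimal cost strictly decreases.

Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on the original instance. List its evaluations, together with the at most $3n$ function values that make up the cost of its output. Each item on this list is affected by at most two of the $K$ changes.

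Under any other change, the algorithm returns the same schedule at the same cost, and this schedule is not optimal. The probability of success is therefore at most $2(q+3n)/K$. ∎

### 5.1. The Basic Problem

Let $n=2r$. The demand is 0 in periods $1,\dots,r$ and 1 in each later period. Carrying inventory into any of the periods $2,\dots,r+1$ has cost function $\phi$. All other inventory costs and all unit costs are zero. The setup cost is

- 0 in period 1;
- $r\phi(r)$ in periods $2,\dots,r$; and
- $r(\phi(r)-\phi(i))$ in period $r+1+i$, for $0\le i<r$.

Every schedule costs at least $r\phi(r)$. This is clear if it produces in one of the periods $2,\dots,r$, or only in period 1. Otherwise, let $r+1+i$ be its first production period after period 1. It must carry at least $i$ units from period 1, at a cost of at least $r\phi(i)$, and the setup cost supplies the remainder.

Equality holds if we produce $i$ units in period 1 and the rest, if any, in period $r+1+i$. Each of the $r$ copies of $\phi$ is thus critical at each of $1,\dots,r$. Lemma 6 gives the following theorem.

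**Theorem 5.** *If inventory costs are nondecreasing concave functions accessed by evaluation, then the basic problem requires $\Omega(n^2)$ evaluations. This holds for randomized algorithms, and even when the production costs consist only of setup costs.*

### 5.2. The Periodic Problem

Let $n=3r+1$. The *left* periods $1,\dots,r$ have demand $r$ each. The *middle* periods $r+1,\dots,2r$ have demand 0. The remaining $r+1$ *right* periods have demand 1 each. Thus $D=r^2+r+1$. For a sufficiently large $M$, we use the following costs.

1. Production in each middle period has cost function $\phi$.

2. For $0\le j<r$, production in period $2r+1+j$ has unit cost $p_j=A+r-2j$ and setup cost
$$M(r-j)-j(A-j)-p_j(D-j).$$

3. Inventory from period $2r$ to $2r+1$ costs $M$ per unit. Inventory from period $r$ to $r+1$ is forbidden. All other inventory is free.

4. The backlogging arc from period $t+1$ to $t$ costs $2r$ per unit for $1\le t\le r$, and it is free for $r<t<2r$.

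All other arcs are forbidden. A forbidden arc has cost $M^2$ per unit.

We claim that the optimal cost is $Mr$. An arborescent flow is integral and carries at most $D$ on every arc. If it uses a forbidden arc, it costs more than $Mr$, so suppose that it does not.

Let $y$ be the inventory entering the right periods. The part of the cost proportional to $M$ is

$$M\Bigl(y+\sum_j(r-j)\Bigr),$$

where the sum runs over the right periods $2r+1+j$ that produce. If none produces, then $y\ge r+1$. If $j$ is the first that does, then $y\ge j$. This part of the cost is thus at least $M(r+1)$, unless exactly one right period $j$ produces and $y=j$. The rest of the cost is bounded independently of $M$, so we need only consider this last case.

Let $u$ be the flow from period $r+1$ to period $r$, so that $0\le u\le r^2$. The middle periods produce $u+j$ units, at a cost of at least $\phi(u+j)$. The right period produces $D-u-j$ units.

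For $0\le i<r$, the backlogging arc into period $r-i$ carries at least $u-ir$. The backlogging cost is therefore at least

$$2r\sum_{i=0}^{r-1}\max\{u-ir,0\}\ \ge\ u^2+ru.$$

The inequality holds because the left side linearly interpolates the convex right side at the multiples of $r$. The total cost is now at least

$$Mr+(u+j)(A-u-j)+u^2+ru-j(A-j)-p_ju\ =\ Mr+u(A+r-2j-p_j)\ =\ Mr.$$

Equality is attained for all $1\le i\le r$ and $0\le j<r$. We let any one middle period supply the last $i$ left periods and the first $j$ right periods, and we let period $2r+1+j$ supply all the others from inventory. This proves the claim.

The $r^2$ quantities $ir+j$ are distinct, and there are $r$ middle periods. Hence there are at least $r^3$ critical pairs, and Lemma 6 applies.

**Theorem 6.** *If production costs are nondecreasing concave functions accessed by evaluation, then the periodic problem with backlogging requires $\Omega(n^3)$ evaluations. This holds for randomized algorithms, and even when all inventory and backlogging costs are linear.*

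## 6. SOME FINAL REMARKS

We have shown that the exponent of Zangwill's dynamic program is optimal for formulations and for $(\min,+)$ recurrences as the number of echelons grows, although a faster algorithm exists. For unrestricted algorithms, our evidence of hardness is the reduction in Theorem 4, which is not an unconditional lower bound.

Several ingredients come from earlier work. Section 3 combines known tools: the send-and-split equations, Valiant's scheduling of products, and the new $(\min,+)$ algorithms. Valiant's method has been applied to other $(\min,+)$ recurrences on intervals, for example by Zakov, Tsur and Ziv-Ukelson (2011). The known saving $3-\mu$ is small, and we do not suggest that this algorithm is practical.

Abboud, Backurs and Vassilevska Williams (2018) related clique problems to parsing. Spreading each variable over a connected family of small sets is the embedding method of Marx (2010). The cyclic arrangement in Lemma 4b is that of Lincoln, Vassilevska Williams and Williams (2018). Inequality (5) is one of the inequalities of Barany, Van Roy and Wolsey (1984). The main new step is Lemma 5, together with the layout of Lemma 4a, which realizes such an embedding using only setup and unit costs in a serial system.

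The following problems remain open.

1. What is the exact exponent of $\operatorname{xc}(P(L,d))$ in the worst case for each fixed $L$? For two echelons, it lies between 2 and 3. For large $L$, we do not know whether it is less than 4.

2. Our instances use unit costs that both rise and fall over time. Can the $O(Ln^3)$ algorithm of Love be substantially improved for nearly linear costs that give no incentive to order early?

3. Is the cubic dependence on the number of terminals necessary for $(\min,+)$ recurrences for Steiner trees with all terminals on one face? Our construction relies on unit costs, which that problem does not have.

4. Can the serial problem with concave costs be approximated within a factor $1+\varepsilon$ in time nearly linear in $n$ and polynomial in $L$ and $1/\varepsilon$? All of our lower bounds concern exact solutions.
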